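# When to Aggregate: Random Timing Beats Deterministic Control in Resource Constrained Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Edge nodes that train a model together can afford only a limited number of global aggregations. A resource budget limits this number, but leaves open when the aggregations should happen. In this paper, we ask which timing keeps federated gradient descent closest to centralized gradient descent, in the worst case over convex $\beta$-smooth losses with gradient divergence $\zeta$. We show that no deterministic adaptive controller improves asymptotically on periodic aggregation, whereas a random rule that measures nothing does. The rule waits for about half of the mean interval and then aggregates with a constant probability per step. For step size $\eta=1/\beta$ and $K\to\infty$ intervals of mean length $\tau\ge3$, it attains the exact minimax squared gap $\frac12\eta^2\zeta^2(\tau-1)^2K$. Even a scheduler that knows the losses cannot improve this worst case. Deterministic control is strictly worse for every $\tau\ge4$, and as $\tau$ grows it needs twice as many aggregations for the same guarantee. We also give nearly matching bounds for smaller step sizes, and show that with streaming data the rule asymptotically halves the worst-case error floor.

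## I. Introduction

In federated learning, data stays at the edge nodes that collect it [2]. The nodes take gradient steps on their own losses, and an aggregator occasionally averages their parameters. Aggregation is expensive, so it cannot follow every step. The federated model therefore departs from the model that centralized training would produce.

Wang et al. [1] made this departure the basis of a control method. They bounded the gap between distributed and centralized gradient descent after $\tau$ local updates, and used the bound to adapt $\tau$ to online measurements under a resource budget. Their resource constraint counts only the local updates and the aggregations. Moving an aggregation to another iteration is free. This raises a question: *once the number of aggregations is fixed, where should they be placed?*

The usual bounds suggest equal spacing. They charge each interval a convex function of its length, so any variation in the lengths makes them worse. However, they overlook how the gap is created. Between aggregations the local parameters spread apart, and this spread is harmless if it is averaged away. It causes harm when the curvature of the loss converts it into a displacement shared by all nodes. The worst loss lets the spread build up and converts it just before the aggregation. This requires the aggregation time to be predictable.

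Our contributions are the following.

1. We characterize the worst-case gap of every schedule exactly. We deduce that periodic aggregation is asymptotically optimal among deterministic adaptive controllers.
2. We give a randomized rule that beats all these controllers, and a single instance that is hard for all schedules. The two bounds match, including the constant, when $\eta=1/\beta$. For smaller step sizes with $\eta\beta\tau\ge3$, they agree within a factor $1+\frac{2}{3(\eta\beta\tau-1)^2}$. As $\eta\beta\tau\to\infty$, randomization saves exactly half of the aggregations.
3. For losses that change over time, we show that the same rule asymptotically halves the worst-case long-run excess loss of periodic aggregation, and that no schedule does better.

## II. Related Work

The closest work is [1]. With $\delta$ denoting the mean gradient divergence, it bounds the gap over one interval by $h(\tau)=\frac{\delta}{\beta}((1+\eta\beta)^\tau-1)-\eta\delta\tau$. The same distance is called weight divergence in [3], where the bound grows exponentially across intervals. A recent bound for one interval appears in [4]. These are upper bounds, so they cannot show that one timing is better than another.

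Convergence rates and lower bounds for local gradient methods on convex losses are given in [5]–[7]. They concern periodic aggregation and hold up to constant factors. We borrow the use of nonexpansiveness to bound the spread from [5]. Measuring divergence only along the average iterate appears in [7]. Deterministic nonuniform schedules are derived from upper bounds in [8], [9].

Aggregation triggered by independent coin flips is used in [10], [11]. The acceleration in [11] relies on control variates, which change the local update. We know of no earlier proof that random timing alone improves on every deterministic timing. Randomizing against a worst-case input is classical in rent-or-buy problems [12], and has also been used to choose step sizes [13].

Two further ideas come from elsewhere. Accumulating errors in the squared distance is standard in the numerical analysis of gradient flows [14]. Building an extremal loss by smoothing a maximum of simple functions is standard in performance estimation [15].

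Section III gives the model and Section IV states the problem. Section V analyzes a given schedule, and Section VI compares controllers. Section VII evaluates the formulas and Section VIII concludes.

## III. Preliminaries and Definitions

### A. Loss Functions

There are $N$ nodes, with weights $p_i>0$ that sum to one and local losses $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_ip_iF_i$. We fix $\beta,\zeta>0$ and a step size $0<\eta\le1/\beta$.

**Assumption 1.**

1. Each $F_i$ is convex and $\beta$-smooth.
2. $\sum_ip_i\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$ for all $\mathbf w$.

An *instance* consists of weights, such losses, and an initial point, for any $N$ and $d$. The per-node divergence bounds $\delta_i$ of [1] imply part 2 with $\zeta^2=\sum_ip_i\delta_i^2$.

### B. Distributed Gradient Descent

A *schedule* is a list of positive integers $\tau_1,\tau_2,\dots$, called interval lengths. Aggregations take place at its partial sums. All nodes start at $\mathbf w(0)$, and
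$$\mathbf w_i(t+1)=\widetilde{\mathbf w}_i(t)-\eta\nabla F_i(\widetilde{\mathbf w}_i(t)),\qquad \mathbf w(t)=\sum_ip_i\mathbf w_i(t).$$
Here $\widetilde{\mathbf w}_i(t)$ equals $\mathbf w(t)$ if there is an aggregation at time $t$, and $\mathbf w_i(t)$ otherwise. Centralized gradient descent is
$$\mathbf v(t+1)=\mathbf v(t)-\eta\nabla F(\mathbf v(t)),\qquad \mathbf v(0)=\mathbf w(0).$$
Unlike the auxiliary sequence in [1], $\mathbf v$ is never restarted. Our upper bounds use part 2 of Assumption 1 only at the points $\mathbf w(t)$ and $\mathbf v(t)$.

## IV. Problem Formulation

Suppose that the budget pays for $T$ local updates and $K$ aggregations. A schedule is *feasible* if it has at most $K$ intervals and their lengths sum to $T$. Its cost is $J=\|\mathbf w(T)-\mathbf v(T)\|^2$.

As in [1], a *controller* announces the length of each interval when that interval begins. It may use the problem constants, all parameters produced so far, and the values and gradients of all local losses at those parameters. It must produce a feasible schedule. We compare
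$$J_{\rm det}=\inf_{\text{deterministic}}\ \sup_{\text{instance}}J,\qquad J_{\rm rand}=\inf_{\text{randomized}}\ \sup_{\text{instance}}\mathbb EJ,\qquad J_{\rm off}=\sup_{\text{instance}}\ \min_{\text{feasible}}J.$$
The last value belongs to an offline scheduler that knows the entire instance. Clearly $J_{\rm off}\le J_{\rm rand}\le J_{\rm det}$.

For $\rho$-Lipschitz losses, $F(\mathbf w(T))-F(\mathbf v(T))\le\rho\sqrt J$. This is how the gap enters the objective of [1]. Our hard instances make this inequality tight up to a factor arbitrarily close to one. The results on $J$ therefore also hold for the squared loss gap divided by $\rho^2$, with $\rho$ allowed to depend on the instance.

## V. Gap Analysis

### A. Definitions

Write $z_+=\max\{z,0\}$ and
$$\alpha=\eta\beta\le1,\qquad q=\frac\alpha2,\qquad\gamma=\frac1q-1\ge1.$$
In all proofs we replace $F_i$ by $\mathbf x\mapsto F_i(\eta\zeta\mathbf x)/(\eta\zeta^2)$. Thus we may assume $\eta=\zeta=1$ and $\beta=\alpha$.

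We use the following inequality for a convex $\alpha$-smooth function $f$ [16, Theorem 2.1.5]:
$$f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\tfrac1{2\alpha}\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2.\tag{1}$$
Adding the inequality with $\mathbf x$ and $\mathbf y$ exchanged, and completing the square, gives
$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)-q(\mathbf x-\mathbf y)\|\le q\|\mathbf x-\mathbf y\|.\tag{2}$$
In particular, a gradient step is nonexpansive.

**Definition 1 (Planar System).** Given a schedule, start from $M_0=R_0=0$. At time $t$, choose $s_t\in[0,R_t]$ and set
$$M_{t+1}=(1-q)M_t+q\sqrt{M_t^2+R_t^2-s_t^2},\qquad R_{t+1}=1+(1-q)R_t+qs_t.\tag{3}$$
If there is an aggregation at time $t+1$, reset $R_{t+1}$ to zero. Put $a_t=q(R_t-s_t)$ and $g_t=q(R_t^2-s_t^2)$.

Here $M_t$ represents the gap and $R_t$ the spread of the local parameters. A step converts an amount $a_t\ge0$ of spread and adds at most $g_t\ge0$ to the squared gap.

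**Definition 2 (Interval Cost).** Let $\Phi(z)=\sum_{k\ge1}(z-k)_+^2$ and
$$W(\tau)=\min_{\lambda\ge0}\Big\{\lambda^2+\frac1\gamma\Phi(\tau-\lambda)\Big\}.$$

The objective is jointly convex, so $W$ is convex. Also $W(0)=0$. For an integer $\tau\ge1$, the minimizer solves the water-filling equation
$$\gamma\lambda=\sum_{j=0}^{\tau-1}(j-\lambda)_+.\tag{4}$$
Hence $\lambda\le\tau-1$, and the sum in (4) is at least $(\tau-1-\lambda)^2/2$. We obtain
$$\tau-1-\lambda\le\sqrt{2\gamma\tau},\qquad \max\{\lambda^2,\ q(\tau-1)^2\}\le W(\tau)\le(\tau-1)^2,\tag{5}$$
where the bound $q(\tau-1)^2$ comes from keeping only the first term of $\Phi$. In particular, $W(\tau)/\tau^2\to1$ as $\alpha\tau\to\infty$.

### B. Main Results

The planar system dominates every instance.

**Lemma 1.** *For every instance and schedule, there are choices $s_t$ such that $\|\mathbf w(t)-\mathbf v(t)\|\le\eta\zeta M_t$ for all $t$. The choice $s_t$ depends only on the instance and on the aggregations at times up to $t$.*

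*Proof.* We split (2) into its mean over the nodes and its deviation from that mean. Appendix A gives the argument. ∎

The next lemma shows how the gap accumulates.

**Lemma 2.** *The sequence $M_t$ is nondecreasing, and*
$$M_{t+1}^2+\gamma(M_{t+1}-M_t)^2=M_t^2+g_t.\tag{6}$$
*Number the steps of an interval of length $L$ by $j=0,\dots,L-1$, and let $A=\sum_{j<L}a_j$. For every real $\Lambda$,*
$$\sum_{j<L}g_j=\Lambda^2-(A-\Lambda)^2+\sum_{j<L}\big[2(j-\Lambda)a_j-\gamma a_j^2\big].\tag{7}$$

*Proof.* Monotonicity follows from $s_t\le R_t$. For (6), apply to (3) the identity
$$((1-q)b+qc)^2=(1-q)b^2+qc^2-q(1-q)(c-b)^2.$$
Within an interval, $R_j=j-\sum_{k<j}a_k$ and $g_j=2a_jR_j-(1+\gamma)a_j^2$. Summing gives $\sum g_j=2\sum ja_j-A^2-\gamma\sum a_j^2$, which is (7). ∎

We now turn to hard instances. A *wedge* is either a set $\{(\xi,y):|y|\le\theta\xi\}$ with $\theta>0$, or the half-plane $\xi\ge0$. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors of $\mathbb R^2$.

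**Lemma 3.** *Let $\eta=\zeta=1$, and fix $T$ and $\varepsilon>0$. There is a $\rho$ with the following property. For any wedges $C_0,\dots,C_T$, with projections $P_t$, there is a $\rho$-Lipschitz two-node instance in $\mathbb R^2$ whose global loss has a minimizer and for which, under every schedule:*

1. *The offset $\mathbf x_t=(\xi_t,y_t)=\widetilde{\mathbf w}_1(t)-\mathbf v(t)$ starts at zero and moves to*
$$(\xi_{t+1},y_{t+1}^-)=(1-\alpha)\mathbf x_t+\alpha P_t\mathbf x_t+\mathbf e_2.\tag{8}$$
*Then $y_{t+1}=0$ if there is an aggregation, and $y_{t+1}=y_{t+1}^-$ otherwise.*
2. *$\mathbf w(t)-\mathbf v(t)=\xi_t\mathbf e_1$ with $\xi_t\ge0$, and $F(\mathbf w(T))-F(\mathbf v(T))\ge(1-\varepsilon)\rho\,\xi_T$.*
3. *The parameters produced up to time $t$, and the loss values and gradients at them, do not depend on $C_{t+1},\dots,C_T$.*

*Proof.* A steep slope carries the iterates into a new region at every step, so one fixed convex loss can present a different wedge at each time. Appendix B gives the construction. ∎

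**Theorem 1.** *Fix a schedule of total length $T$, and let $H$ be the largest value of $M_T$ in (3). The maximum of $\|\mathbf w(T)-\mathbf v(T)\|$ over all instances equals $\eta\zeta H$. With $S=\sum_kW(\tau_k)$ and $\tau_{\max}=\max_k\tau_k$,*
$$\sqrt S-(\gamma\tau_{\max}^3)^{1/4}\le H\le\sqrt S.\tag{9}$$

*Proof.* Lemma 1 shows that the gap is at most $H$. Conversely, take any run of (3), and put
$$\mathbf x=(M_t,R_t),\qquad\mathbf x^\circ=\Big(\sqrt{M_t^2+R_t^2-s_t^2},\ s_t\Big).$$
If $s_t=R_t$, let $C_t$ be the half-plane. Otherwise let the upper edge of $C_t$ bisect the angle between $\mathbf x$ and $\mathbf x^\circ$. These vectors have equal length, so $P_t\mathbf x=(\mathbf x+\mathbf x^\circ)/2$. Then (8) coincides with (3), and Lemma 3 realizes the run.

For the upper bound in (9), use (7) in each interval with $\Lambda=\lambda$ from (4). Since $a_j\ge0$, each bracket is at most $(j-\lambda)_+^2/\gamma$. Thus $\sum_tg_t\le S$, and (6) gives $M_T^2\le S$.

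For the lower bound, take in each interval the *water-filling choice*
$$a_j=(j-\lambda)_+/\gamma.\tag{10}$$
By (4), $A=\lambda$. The choice is admissible, because $a_j>0$ implies $R_j\ge j-\lambda+a_j=a_j/q$. By (7), $\sum_tg_t=S$.

Let $\Delta_t=M_{t+1}-M_t$. Equation (6) gives $\gamma\Delta_t^2\le g_t\le2a_t\tau_{\max}$, and (5) gives $\gamma a_t\le\sqrt{2\gamma\tau_{\max}}$. Hence $\gamma\Delta_t\le2\kappa$, where $\kappa=(\gamma\tau_{\max}^3)^{1/4}$. Summing (6) yields
$$S=M_T^2+\gamma\sum_t\Delta_t^2\le M_T^2+2\kappa M_T\le(M_T+\kappa)^2.\qquad∎$$

The two losses in Lemma 3 differ by a linear function. An added assumption that the local Hessians are similar would therefore not improve any of our worst-case values.

## VI. Control Algorithm

### A. Deterministic Control

**Theorem 2.** *Fix an integer $\tau\ge2$ and let $T=K\tau$. Then*
$$\lim_{K\to\infty}\frac{J_{\rm det}}{\eta^2\zeta^2K}=W(\tau),$$
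*and periodic aggregation attains this value.*

*Proof.* The upper bound is (9) for the periodic schedule.

For the lower bound, fix a deterministic controller. We choose the wedges of Lemma 3 while simulating it. At time zero and at each aggregation time, use the half-plane. This agrees with (10) for any interval length, because $a_0=0$. Once the controller announces the length, choose the other wedges of that interval to realize (10). By part 3 of Lemma 3, the controller repeats the simulated decisions on the resulting fixed instance.

The gap is therefore at least the left side of (9) for the schedule produced. By (5), $\tau_{\max}\le1+\sqrt{S/q}$, so the gap is at least $\sqrt S-O(S^{3/8})$. Padding the schedule with zeros to $K$ entries and using convexity gives $S\ge KW(\tau)$. ∎

### B. Randomized Aggregation

The choice (10) acts only in the last $O(\sqrt{\gamma\tau})$ steps of an interval. The following rule makes those steps impossible to locate.

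> **Algorithm 1: Choice of an interval length at the aggregator**
>
> **Input:** $\alpha\in(0,1]$ and a real mean length $\tau\ge3/\alpha$.
>
> 1. Set $\ell=1+\frac12(\tau-3/\alpha)$, $n=\lceil\tau-\ell\rceil$ and $u=n+\ell-\tau\in[0,1)$.
> 2. With probability $u/\ell$, set $L=n$.
> 3. Otherwise, set $L=n+G$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $\ell$.
> 4. Send $L$ to the nodes together with the global parameter.

The draws for different intervals are independent, and $\mathbb EL=\tau$. Define
$$V(\tau)=\frac12\Big(\tau-\frac1\alpha\Big)^2+\frac{\gamma^2-\gamma^{-1}}{12}.$$

**Theorem 3.** *Under Algorithm 1, for every instance and every $T$,*
$$\mathbb E\max_{t\le T}\|\mathbf w(t)-\mathbf v(t)\|^2\le\eta^2\zeta^2V(\tau)\Big(\frac T\tau+1\Big).$$

*Proof.* The distribution of $L$ satisfies
$$\operatorname{Var}L=(\ell-u)(\ell+u-1),\qquad\sum_{j\ge n}\Pr(L>j)=\ell-u.$$
Its mean remaining length $\mu_j=\mathbb E[L-j\mid L>j]$ equals $\tau-j$ for $j<n$ and $\ell$ for $j\ge n$.

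Take the choices of Lemma 1, and condition on the history before one interval. On the event $L>j$, the value $a_j$ is a fixed number that does not otherwise depend on $L$. Apply (7) with the *random* water level $\Lambda=L-\ell-\gamma$. We have $\mathbb E[j-\Lambda\mid L>j]=\ell+\gamma-\mu_j$. All sums converge absolutely, because $0\le a_j\le j$ and $L$ has a geometric tail. Therefore
$$\begin{aligned}\mathbb E\sum_{j<L}g_j&\le\mathbb E\Lambda^2+\sum_{j\ge0}\Pr(L>j)\big[2(\ell+\gamma-\mu_j)a_j-\gamma a_j^2\big]\\&\le\mathbb E\Lambda^2+\frac1\gamma\sum_{j\ge0}\Pr(L>j)(\ell+\gamma-\mu_j)_+^2\\&\le(\tau-\ell-\gamma)^2+(\ell-u)(\ell+u-1)+\gamma(\ell-u)+\frac{\Phi(\gamma+u)}\gamma.\end{aligned}$$
The last two terms come from $j\ge n$ and $j<n$, respectively.

Put $c=(\gamma-1)/2$. The two middle terms sum to $(\ell+c)^2-(u+c)^2$. The choice of $\ell$ gives
$$\tau-\ell-\gamma=\ell+c=\tfrac12(\tau-1/\alpha).$$
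For $z\ge1$ and $k=\lfloor z\rfloor$, we have $\Phi'(z)=k(2z-1-k)\le(z-\frac12)^2$. Also $\Phi(1+u)=u^2=\int_{u-1/2}^{u+1/2}z^2\,dz-\frac1{12}$. Hence
$$\Phi(\gamma+u)\le\int_{u-1/2}^{u+\gamma-1/2}z^2\,dz-\frac1{12}=\gamma(u+c)^2+\frac{\gamma^3-1}{12}.$$
Combining these facts gives $\mathbb E\sum_{j<L}g_j\le V(\tau)$.

Let $\nu$ be the number of intervals that begin before $T$. Since $\mu_j\le\tau$, the last of them ends at expected time at most $T-1+\tau$. Wald's identity gives $\mathbb E\nu\le T/\tau+1$. The event $\nu\ge k$ is determined before interval $k$ is drawn, and $g_t\ge0$. Thus
$$\mathbb E\sum_{t<T}g_t\le V(\tau)\,\mathbb E\nu\le V(\tau)(T/\tau+1).\tag{11}$$
Lemmas 1 and 2 complete the proof. ∎

*Remark:* A $\beta$-smooth loss is also $(1/\eta)$-smooth. One may therefore always run Algorithm 1 with $\alpha=1$. It then needs no input other than $\tau$, and Theorem 3 holds with $V(\tau)=(\tau-1)^2/2$.

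### C. Optimality

We can now state the main result. The budget is enforced on every run, including for the randomized controller.

**Theorem 4.** *Fix an integer $\tau\ge3/\alpha$ and let $T=K\tau$. Then*
$$\frac12\Big(\tau-\frac1\alpha\Big)^2\le\liminf_{K\to\infty}\frac{J_{\rm off}}{\eta^2\zeta^2K}\le\limsup_{K\to\infty}\frac{J_{\rm rand}}{\eta^2\zeta^2K}\le V(\tau).\tag{12}$$
*When $\eta=1/\beta$, both normalized values converge to $(\tau-1)^2/2$. This is strictly less than the deterministic value $W(\tau)$ exactly when $\tau\ge4$.*

*Proof.* For the upper bound, run Algorithm 1 with mean $\tau+\varepsilon$. Cut the schedule at time $T$, and extend the $K$-th interval to time $T$ if necessary. An extension occurs only if $K$ independent lengths sum to less than $K\tau$. By Chernoff's bound, this has probability $e^{-\Omega(K)}$. On that event, (5) and (9) give $J\le T^2$. Theorem 3 therefore gives
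$$\mathbb EJ\le(K+1)V(\tau+\varepsilon)+T^2e^{-\Omega(K)}.$$
Divide by $K$, let $K\to\infty$, and then let $\varepsilon\to0$.

The lower bound uses one slowly narrowing sequence of wedges against all feasible schedules. It is proved in Appendix C.

When $\alpha=1$, we have $\gamma=1$ and the two ends of (12) coincide. The terms $\lambda^2+(\tau-1-\lambda)_+^2$ in $W(\tau)$ sum to at least $(\tau-1)^2/2$, with equality only at $\lambda=(\tau-1)/2$. At that point, the remaining terms vanish exactly when $\tau\le3$. ∎

Since $\gamma\le2/\alpha$, the ratio between the two ends of (12) is at most $1+\frac{2}{3(\alpha\tau-1)^2}$. For large $\alpha\tau$ and a long horizon, Theorems 2 and 4 give
$$J_{\rm det}\sim\eta^2\zeta^2\frac{T^2}{K},\qquad J_{\rm rand}\sim J_{\rm off}\sim\eta^2\zeta^2\frac{T^2}{2K}.$$
In this regime, a deterministic controller needs twice as many aggregations for the same worst-case gap.

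### D. Extension to Streaming Data

Edge nodes often train on data as it arrives. We model this by a *stream* of losses $F_{i,t}$, fixed in advance, with $F_{i,t}$ used in step $t$. We require Assumption 1 for each $t$. We also require the global losses $\bar F_t=\sum_ip_iF_{i,t}$ to have a common minimizer $\mathbf w^*$. The *error floor* is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big[\bar F_t(\mathbf w(t))-\bar F_t(\mathbf w^*)\big].$$

**Theorem 5.** *Let $\eta\le1/(2\beta)$ and let $\tau\ge3$ be an integer.*

1. *With period $\tau$, the supremum of the error floor over all streams is at least $\eta\zeta^2W(\tau)/(2\tau)$.*
2. *Algorithm 1, with its input $\alpha$ set to $1$, has error floor at most $\eta\zeta^2(\tau-1)^2/(4\tau)$ on every stream.*
3. *For every $\varepsilon>0$, there is a stream on which every schedule with at most $T/\tau+o(T)$ aggregations by time $T$ has error floor at least $\eta\zeta^2\big(\frac\tau4-\frac1{2\eta\beta}-\varepsilon\big)$.*

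*Proof.* Up to a telescoping term, the excess loss in step $t$ is at most $g_t/2$. The lower bounds add a small slope to a wedge. Appendix D proves all three parts. ∎

For large $\tau$, the first bound is asymptotic to $\eta\zeta^2\tau/2$, and the other two are asymptotic to $\eta\zeta^2\tau/4$.

## VII. Numerical Results

Table I evaluates the limits in Theorems 2 and 4 for $\eta=1/\beta$. The entries come from the formulas, and no experiments are involved. For $\tau=k(k+1)/2$, equation (4) gives $\lambda=k(k-1)/2$ and $W(\tau)=\lambda^2+\sum_{j<k}j^2$.

**Table I. Minimax squared gap per aggregation, in units of $\eta^2\zeta^2$**

| $\tau$ | 3 | 6 | 10 | 21 | 55 | 105 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Deterministic | 2 | 14 | 50 | 280 | 2310 | 9100 | $\sim\tau^2$ |
| Randomized or offline | 2 | 12.5 | 40.5 | 200 | 1458 | 5408 | $\sim\tau^2/2$ |
| Ratio | 1 | 0.89 | 0.81 | 0.71 | 0.63 | 0.59 | $1/2$ |

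## VIII. Conclusion

We have studied where to place a given number of aggregations. For the worst-case gap to centralized training, deterministic adaptation gains nothing asymptotically over equal spacing. For long intervals, a fixed wait followed by a geometric wait saves up to half of the aggregations, and matches a scheduler that knows the losses.

Some questions remain. For $\eta<1/\beta$, the bounds in (12) differ slightly, and we have not determined the randomized value when $\eta\beta\tau<3$. The hard instances in Theorems 1, 2 and 4 depend on the horizon and have gradients much larger than $\zeta$. They do not show that randomization improves $F(\mathbf w(T))-\min F$ on fixed data. We have proved a separation in excess loss only for streams.

## References

[1] S. Wang, T. Tuor, T. Salonidis, K. K. Leung, C. Makaya, T. He, and K. Chan, "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019, arXiv:1804.05271.

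[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] Y. Zhao et al., "Federated learning with non-IID data," arXiv:1806.00582.

[4] F. Lucchetti and M. Völp, "CovFedAvg: Local low-loss curves and federated model selection," arXiv:2610.39902.

[5] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[6] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," *COLT*, 2024.

[7] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[8] J. Wang and G. Joshi, "Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD," arXiv:1810.08313.

[9] A. Spiridonoff, A. Olshevsky, and I. Ch. Paschalidis, "Communication-efficient SGD: From local SGD to one-shot averaging," arXiv:2106.04759.

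[10] G. Malinovsky et al., "From local SGD to local fixed-point methods for federated learning," *ICML*, 2020.

[11] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[12] A. Karlin, M. Manasse, L. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[13] J. Altschuler and P. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," preprint, 2024.

[14] R. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, 2000.

[15] A. Taylor, J. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

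[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

## Appendix

### A. Proof of Lemma 1

For a family $X=(X_i)$ of vectors, write
$$\|X\|^2=\sum_ip_i\|X_i\|^2,\qquad\bar X=\sum_ip_iX_i,\qquad X_i^\perp=X_i-\bar X.$$
Then $\|X\|^2=\|\bar X\|^2+\|X^\perp\|^2$.

Fix $t$, and let $X_i=\widetilde{\mathbf w}_i(t)-\mathbf v(t)$, $m=\|\bar X\|$ and $r=\|X^\perp\|$. Let $m'$ and $r'$ be the same quantities after the next local update and before any aggregation.

The local updates from $\widetilde{\mathbf w}_i(t)$ and from $\mathbf w(t)$ end at most $\|X_i^\perp\|$ apart, by nonexpansiveness. The updates from $\mathbf w(t)$ have spread at most one, by Assumption 1. Hence
$$r'\le r+1.\tag{13}$$

Next let $Y_i=X_i-\nabla F_i(\widetilde{\mathbf w}_i(t))+\nabla F_i(\mathbf v(t))$. The new offsets are $Y_i-[\nabla F_i(\mathbf v(t))-\nabla F(\mathbf v(t))]$. The family in brackets has mean zero and norm at most one. Thus $m'=\|\bar Y\|$ and $r'\le\|Y^\perp\|+1$.

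By (2), $\|Y-(1-q)X\|\le q\|X\|$. Splitting this into its two orthogonal parts and using the triangle inequality gives
$$\big(m'-(1-q)m\big)_+^2+\big(r'-1-(1-q)r\big)_+^2\le q^2(m^2+r^2).\tag{14}$$

Assume inductively that $m\le M_t$ and $r\le R_t$. Define
$$s_t=\frac1q\big(r'-1-(1-q)R_t\big)_+.\tag{15}$$
By (13), $s_t\le R_t$. By construction, $r'\le1+(1-q)R_t+qs_t$. The second term on the left of (14) is at least $q^2s_t^2$, so $m'\le M_{t+1}$.

An aggregation preserves $m'$ and sets both spreads to zero. This completes the induction. The choice (15) is made before the possible aggregation at time $t+1$, as required. ∎

### B. Proof of Lemma 3

Let $Z=T+1$ and let $\sigma$ be large. Below, $O(1)$ terms depend only on $T$ and $\alpha$. Define
$$\sigma_t=\sigma-4Zt,\qquad\mathbf v_0=0,\qquad\mathbf v_{t+1}=\mathbf v_t-\sigma_t\mathbf e_1,\qquad\mathbf u_t=\mathbf v_t-\sigma_t\mathbf e_1/\alpha.$$
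Then $\mathbf u_t-\mathbf u_{t+1}=(\sigma+O(1))\mathbf e_1$. Choose affine functions $\phi_t$ with gradients $\sigma_t\mathbf e_1$, such that $\phi_t=\phi_{t+1}$ at the midpoint of $\mathbf u_t$ and $\mathbf u_{t+1}$. Put
$$\psi_t(\mathbf z)=\phi_t(\mathbf z)+Z\operatorname{dist}(\mathbf z-\mathbf u_t,C_t).$$

Let $\mathcal B_t$ be the ball of radius $Z$ around $\mathbf u_t$. Consecutive slopes differ by $4Z$, and each midpoint is at distance at least $\sigma/2-O(1)$ from $\mathcal B_t$. For $\mathbf z\in\mathcal B_t$ and $j\ne t$, it follows that
$$\phi_t(\mathbf z)-\phi_j(\mathbf z)\ge2Z\sigma|t-j|-O(1).$$
Since $0\in C_j$, we also have $Z\operatorname{dist}(\mathbf z-\mathbf u_j,C_j)\le Z\sigma|t-j|+O(1)$. For large $\sigma$, therefore, $\psi_t\ge\psi_j$ on $\mathcal B_t$, whatever the wedges are.

Choose a constant $c_0$ that lies below $\phi_t$ on $\mathcal B_t$ for every $t$. Define
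$$\psi=\max\{c_0,\psi_0,\dots,\psi_T\},\qquad F(\mathbf w)=\min_{\mathbf z}\Big\{\psi(\mathbf z)+\frac\alpha2\|\mathbf w-\mathbf z\|^2\Big\}.$$
This Moreau envelope is convex and $\alpha$-smooth. It inherits the Lipschitz bound $\sigma+Z$ and the minimizers of $\psi$ [17]. Minimizers exist, because $\sigma_T>Z$ makes $\psi$ equal to $c_0$ far along the negative first axis.

For $\|\mathbf x\|<Z$, take $\mathbf z=\mathbf u_t+P_t\mathbf x\in\mathcal B_t$. The vector $\alpha(\mathbf x-P_t\mathbf x)$ is normal to $C_t$ at $P_t\mathbf x$ and has length at most $Z$. Hence
$$\alpha(\mathbf v_t+\mathbf x-\mathbf z)=\sigma_t\mathbf e_1+\alpha(\mathbf x-P_t\mathbf x)\in\partial\psi(\mathbf z).$$
So $\mathbf z$ attains the minimum, and
$$F(\mathbf v_t+\mathbf x)=\phi_t(\mathbf u_t)+\frac{\sigma_t^2}{2\alpha}+\sigma_t\langle\mathbf e_1,\mathbf x\rangle+\frac\alpha2\operatorname{dist}(\mathbf x,C_t)^2.\tag{16}$$

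Take equal weights, $\mathbf w(0)=0$, $F_1=F-\langle\mathbf e_2,\cdot\rangle$ and $F_2=F+\langle\mathbf e_2,\cdot\rangle$. Assumption 1 holds, and both losses are Lipschitz with constant $\rho=\sigma+Z+1$.

By (16), $\mathbf v(t)=\mathbf v_t$. By induction, node 1 follows (8), node 2 is its mirror image, and all offsets at time $t$ have length at most $t<Z$. Since the wedges lie in the right half-plane, $\xi_t\ge0$.

Equation (16) also gives $F(\mathbf w(T))-F(\mathbf v(T))=\sigma_T\xi_T$, and $\sigma_T/\rho\to1$ as $\sigma\to\infty$. Finally, (16) involves no wedge other than $C_t$, which proves part 3. ∎

### C. Proof of the Lower Bound in Theorem 4

Fix an integer $t_0\ge1$. Apply Lemma 3 to the wedges with slopes
$$\theta_t=\sqrt{\frac{\tau}{2(t+t_0)}},$$
and take any feasible schedule. All estimates below are uniform over the schedule.

The offset stays in the nonnegative quadrant. There, $\mathbf x_t-P_t\mathbf x_t$ is orthogonal to $(1,\theta_t)$. Moreover, $y-\theta_t\xi\le0$ on $C_t$. Thus (8) gives
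$$\xi_{t+1}+\theta_ty_{t+1}^-=\xi_t+\theta_ty_t+\theta_t,\tag{17}$$
$$y_{t+1}^--\theta_t\xi_{t+1}\le(1-\alpha)(y_t-\theta_t\xi_t)+1.\tag{18}$$

We first bound the spread. The slopes decrease, so (17) implies $\xi_{t+1}\le\sum_{j\le t}\theta_j\le\tau/\theta_t$. Also
$$\theta_t-\theta_{t+1}\le\frac{\theta_t}{2(t+t_0)}.\tag{19}$$
Hence $(\theta_t-\theta_{t+1})\xi_{t+1}\le\theta_0^2$. With $E=(1+\theta_0^2)/\alpha$, induction using (18) gives
$$y_t\le\theta_t\xi_t+E,\qquad y_{t+1}^-\le\theta_t\xi_{t+1}+E.\tag{20}$$

Define the potential $U_t=\xi_t+\theta_ty_t+E/\theta_t$. Let $\chi_t=\theta_t$ if there is an aggregation at time $t+1$, and $\chi_t=\theta_t-\theta_{t+1}$ otherwise. By (17),
$$U_{t+1}=U_t+\theta_t+E(\theta_{t+1}^{-1}-\theta_t^{-1})-\chi_ty_{t+1}^-.$$
By (20), $y_{t+1}^-\le\theta_tU_{t+1}$. Since $\theta_{t+1}^{-2}-\theta_t^{-2}=2/\tau$, we have $\theta_{t+1}^{-1}-\theta_t^{-1}\ge\theta_{t+1}/\tau$. Using $1/(1+z)\ge e^{-z}$, we obtain
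$$U_{t+1}\ge e^{-\chi_t\theta_t}\big(U_t+(1+E/\tau)\theta_{t+1}\big).$$
Unrolling this recursion and applying the arithmetic-geometric mean inequality yields
$$\begin{aligned}U_T&\ge\Big(1+\frac E\tau\Big)\sum_{t<T}\theta_{t+1}\exp\Big(-\sum_{j=t}^{T-1}\chi_j\theta_j\Big)\\&\ge\Big(1+\frac E\tau\Big)T\Big(\prod_{t=1}^T\theta_t\Big)^{1/T}\exp\Big(-\frac1T\sum_{j<T}(j+1)\chi_j\theta_j\Big).\end{aligned}$$

Each aggregation contributes $(j+1)\theta_j^2\le\tau/2$ to the last sum, wherever it is placed. The aggregations therefore contribute at most $T/2$ in total. By (19), the other steps contribute at most $\tau(1+\ln T)/4$. The exponential is thus at least $e^{-1/2}-o(1)$.

By Stirling's formula, $(\prod_{t=1}^T\theta_t)^{1/T}\sim\sqrt{e/(2K)}$. Hence
$$U_T\ge(\tau+E-o(1))\sqrt{K/2}.$$
Since $y_T=0$ and $E/\theta_T=(2E+o(1))\sqrt{K/2}$, we conclude that
$$\|\mathbf w(T)-\mathbf v(T)\|=\xi_T\ge(\tau-E-o(1))\sqrt{K/2}.$$
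Let $K\to\infty$ and then $t_0\to\infty$, so that $E\to1/\alpha$. ∎

### D. Proof of Theorem 5

For parts 1 and 3, we use two equally weighted nodes with losses $\bar F_t\mp\langle\mathbf e_2,\cdot\rangle$, where
$$\bar F_t(\mathbf x)=b\langle\mathbf e_1,\mathbf x\rangle+\frac\alpha2\operatorname{dist}(\mathbf x,C_t)^2,\qquad b>0.$$
For every wedge, $\mathbf w^*=-b\mathbf e_1/\alpha$ is a minimizer, and the minimum is negative. We start on the first axis. The parameter $(\xi_t,y_t)$ of node 1 then follows (8) with an additional term $-b\mathbf e_1$, and node 2 is its mirror image. The excess loss at $\mathbf w(t)=\xi_t\mathbf e_1$ is at least $b\xi_t$.

*Part 1.* Start at $B\mathbf e_1$ with $B$ large. In the first interval, choose the wedges as in the proof of Theorem 1, using the current position and the choices (10). The spreads $R_j$ and gains $g_j$ are unchanged. Uniformly for $b\in[0,1]$,
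$$\xi_{j+1}-\xi_j=q\Big(\sqrt{\xi_j^2+g_j/q}-\xi_j\Big)-b=\frac{g_j}{2B}+O(B^{-2})-b.$$
By continuity, some $b=W(\tau)/(2\tau B)+O(B^{-2})$ gives $\xi_\tau=B$. Repeat the same wedges in every interval. The trajectory is then periodic, and $b\xi_t\to W(\tau)/(2\tau)$ as $B\to\infty$.

*Part 2.* The normalized losses are $\frac12$-smooth. Use the planar system with $q=\frac12$, and define $s_t$ by (15). The bound (13) concerns one step only, so it holds for streams. Thus $s_t\le R_t$, the actual spread $r$ is at most $R_t$, and (11) holds with $V(\tau)=(\tau-1)^2/2$.

Fix $t$, and write
$$X_i=\widetilde{\mathbf w}_i(t)-\mathbf w(t),\qquad\mathbf z_i=\nabla F_{i,t}(\widetilde{\mathbf w}_i(t)),\qquad Q_i=\mathbf z_i-\nabla F_{i,t}(\mathbf w(t)).$$
Apply (1), with smoothness $\frac12$, to $(\mathbf x,\mathbf y)=(\widetilde{\mathbf w}_i(t),\mathbf w^*)$ and to $(\mathbf w(t),\widetilde{\mathbf w}_i(t))$. Add the two inequalities and average over the nodes. Since $\nabla\bar F_t(\mathbf w^*)=0$, Jensen's inequality gives
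$$\bar F_t(\mathbf w(t))-\bar F_t(\mathbf w^*)\le\langle\bar{\mathbf z},\mathbf w(t)-\mathbf w^*\rangle-\|\bar{\mathbf z}\|^2+\langle Q^\perp,X\rangle-\|Q^\perp\|^2.$$
Because $\mathbf w(t+1)=\mathbf w(t)-\bar{\mathbf z}$, the first two terms sum to at most
$$\tfrac12\|\mathbf w(t)-\mathbf w^*\|^2-\tfrac12\|\mathbf w(t+1)-\mathbf w^*\|^2.$$
The last two terms sum to $r^2/4-\|X/2-Q^\perp\|^2$. The next spread satisfies $r'\le r/2+\|X/2-Q^\perp\|+1$, so (15) gives $\|X/2-Q^\perp\|\ge s_t/2$. These terms are therefore at most $(R_t^2-s_t^2)/4=g_t/2$. Summing over $t$ and using (11) proves part 2.

*Part 3.* Use one wedge of slope $\theta$ at all times, take $b=\theta/2$, and start at zero. The vector $\mathbf x-P_t\mathbf x$ has nonpositive inner product with $(1,\theta)$, and $y_t\ge0$. In place of (17) and (18), we obtain
$$\xi_{t+1}+\theta y_{t+1}^-\ge\xi_t+\theta y_t+\theta/2,\qquad y_{t+1}^--\theta\xi_{t+1}\le(1-\alpha)(y_t-\theta\xi_t)+1+\theta^2/2.$$
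Hence (20) holds with $E=(1+\theta^2/2)/\alpha$.

Let $U_t=\xi_t+\theta y_t+E/\theta$. A step without aggregation satisfies $U_{t+1}\ge U_t+\theta/2$. A step with aggregation satisfies $(1+\theta^2)U_{t+1}\ge U_t+\theta/2$. In particular, $U_t>0$. Since $U_T=O(T)$, taking logarithms gives
$$\frac1T\sum_{t<T}\ln\Big(1+\frac\theta{2U_t}\Big)\le\frac{\theta^2}\tau+o(1).$$
The summand is convex and decreasing in $U_t$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}U_t\ge\frac{\theta}{2(e^{\theta^2/\tau}-1)}.$$
By (20), $\xi_t\ge U_t/(1+\theta^2)-E/\theta$. The lower limit of the average excess loss is thus at least
$$\frac{\theta^2}{4(1+\theta^2)(e^{\theta^2/\tau}-1)}-\frac E2,$$
which tends to $\tau/4-1/(2\alpha)$ as $\theta\to0$. Fatou's lemma extends the bound to random schedules that satisfy the rate condition almost surely. ∎
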